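# Expert Advice with Costly Observations: An Elementary Proof of the Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who pays for every expert it consults must decide how much advice is worth buying. Reyzin, Saha, and Wu [2026] bound the minimax regret of this problem above and below by expressions of the form $\sqrt{KT/m}+(m-1)pT$, up to a factor of order $\sqrt{\log K}$. Here $K$ is the number of experts, $T$ the horizon, $p$ the price of an observation, and $m$ the best number of observations per round. We give short, self-contained proofs of both bounds as stated. The main simplification is in the lower bound. The product of the likelihoods of the $K$ hard instances does not depend on which experts the learner queries, so one application of the arithmetic–geometric mean inequality suffices. No divergence, chain rule, or Pinsker-type inequality is needed. The proof covers learners whose number of queries is random and adaptive, and gives the explicit constant $1/48$.

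## 1 INTRODUCTION

Feedback from an annotator or a language-model judge has a price. Consulting more judges reveals the best one sooner, but the fees accumulate. Reyzin, Saha, and Wu [2026], henceforth RSW, model this as prediction with expert advice. In each round the learner pays to observe a set of experts and follows one member of that set.

Their main result is the minimax tradeoff for adversarial losses. It consists of an upper bound for the algorithm `m-EXP3` (their Theorem 2) and a lower bound for all algorithms (their Theorem 6). The lower bound is the harder half, because the learner may adapt both which experts it observes and how many.

This paper reproves both halves. The first kind of adaptivity cancels in a product, and the second is handled by stopping the learner at a fixed number of observations.

### 1.1 RELATED WORK

**Limited and Paid Advice.** The sampling rule of `m-EXP3` is due to Seldin et al. [2013] and extends EXP3 [Auer et al., 2002]. Seldin et al. [2014] prove bounds for limited advice and for paid observations that are tight up to logarithmic factors. Amin et al. [2015] treat expert-dependent costs under a per-round budget. Yun et al. [2018] obtain order-optimal regret for bandits with additional observations, using a two-layer algorithm.

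**Proofs of Bandit Lower Bounds.** We use the hard instance of Auer et al. [2002], one biased coin among fair ones. The shortest analyses of this kind that we know are the following two.

- Garivier et al. [2019] combine an all-fair reference instance, the chain rule for Kullback–Leibler (KL) divergence, data processing, and estimates of the Bernoulli divergence.
- Lattimore and Szepesvári [2020, Chapter 15] combine a least-sampled arm, the chain rule, and the Bretagnolle–Huber inequality.

Both assume a fixed number of observations. Reducing regret to one guessing problem per round is standard [Slivkins, 2019, Chapter 2], as is the device of truncating a learner.

**The Proof of RSW.** RSW also use the chain rule and Pinsker's inequality. They add up the expected numbers of observations of the experts $j$, each taken under a different law $\mathbb P_j$, and these do not add up to an expected total number of observations. Counting under the all-fair law repairs the sum, but the fees are paid under $\mathbb P_j$, so a further comparison is needed. Our proof avoids this issue.

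**Geometric Means in Testing.** The geometric mean of several likelihoods defines the affinity of Matusita [1967], which has been used to bound classification error [Kirmani, 1976]. In logarithmic form, our cancellation is the familiar fact that the $K$ divergences from the all-fair instance have a fixed sum. What we add is the observation that the cancellation holds for each transcript and yields the adaptive guessing bound directly.

**Main Contributions.**

- **An Elementary Lower Bound.** Lemma 2 and Theorem 3 prove Theorem 6 of RSW from the arithmetic–geometric mean (AM–GM) inequality and Bernoulli's inequality.
- **The Upper Bound with Its Stated Constant.** Theorem 1 proves Theorem 2 of RSW. The argument is the usual one for exponential weights. Centering the losses shortens it and removes the extra term $\eta T\bar p^2$ that RSW absorb into constants.

These proofs invoke no result from the literature. Two supplements, on which they do not depend, address the other headline claims of RSW. Appendix A locates the logarithmic factor exactly, and Appendix B shows that their stochastic upper bound is false as stated.

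## 2 PROBLEM SETTING

There are $K\ge2$ experts and $T$ rounds. In round $t$ the learner uses its past observations and private randomness to choose a set $S_t\subseteq[K]$ and an expert $I_t\in S_t$. It then sees $\ell_t(i)$ for all $i\in S_t$.

**Assumption 1** (Losses and costs). *The losses $\ell_t(i)\in[0,1]$ are chosen before play begins. The costs $p_i\in[0,1]$ are known and constant in time. We write $\bar p:=\max_i p_i$.*

The regret is

$$R_T:=\sum_{t=1}^T\Big(\ell_t(I_t)+\sum_{i\in S_t}p_i\Big)-\min_{j\in[K]}\sum_{t=1}^T\big(\ell_t(j)+p_j\big).$$

## 3 MINIMAX REGRET

We first recall the algorithm.

**Algorithm 1** `m-EXP3`, with parameters $m\in[K]$ and $\eta>0$. In each round $t$:

1. Draw $I_t$ from the distribution $q_t(i)\propto\exp\big(-\eta\sum_{s<t}(\widehat\ell_s(i)+p_i)\big)$.
2. Let $S_t$ consist of $I_t$ and a uniformly random set of $m-1$ other experts. Expert $i$ is then observed with probability $o_t(i):=q_t(i)+(1-q_t(i))\frac{m-1}{K-1}$.
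3. Set $\widehat\ell_t(i):=\ell_t(i)\mathbf 1\{i\in S_t\}/o_t(i)$.

**Theorem 1** (Upper bound; Theorem 2 of RSW). *Let $r:=\frac{K-1}{m-1}$ if $m\ge2$, and $r:=K$ if $m=1$. With $\eta=\sqrt{\log K/(rT)}$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le2\sqrt{rT\log K}+(m-1)\bar pT.$$

*Proof of Theorem 1.* Put $x_t(i):=\ell_t(i)+p_i-1\in[-1,1]$. The experts observed but not followed cost at most $(m-1)\bar pT$ in total. It therefore suffices to show, for every $j$, that

$$\mathbb E\sum_{t=1}^T\big(x_t(I_t)-x_t(j)\big)\le\frac{\log K}{\eta}+\eta rT=2\sqrt{rT\log K}.\tag{1}$$

The right side equals $2\eta rT$, so (1) is trivial if $\eta>1$. Assume $\eta\le1$.

Let $X_t(i):=\widehat\ell_t(i)+p_i-1\ge-1$. Given the past, $X_t(i)$ has mean $x_t(i)$ and variance $\ell_t(i)^2(1/o_t(i)-1)$, so its second moment is at most $1/o_t(i)$. Moreover $\sum_iq_t(i)/o_t(i)\le r$, since $o_t(i)\ge1/r$ for $m\ge2$ and $o_t=q_t$ for $m=1$.

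Let $W_t:=\sum_i\exp(-\eta\sum_{s<t}X_s(i))$, whose summands are proportional to $q_t(i)$. From $\log u\le u-1$ and $e^{-y}\le1-y+y^2$ for $y\ge-1$, we get

$$\mathbb E\log\frac{W_{t+1}}{W_t}\le\mathbb E\sum_iq_t(i)\big(-\eta X_t(i)+\eta^2X_t(i)^2\big)\le-\eta\,\mathbb E[x_t(I_t)]+\eta^2r.$$

Keeping only the $j$th summand of $W_{T+1}$ gives $\mathbb E\log(W_{T+1}/W_1)\ge-\eta\sum_tx_t(j)-\log K$. Summing the display over $t$ and comparing proves (1). □

## 4 LOWER BOUND ANALYSIS

We first show that a slightly biased coin is hard to find with $n$ tosses. A learner must then either follow the wrong expert often or pay for more than $n$ observations.

### 4.1 WARM-UP: FINDING A BIASED COIN

Consider $K$ coins with values in $\{-1,+1\}$ and a hidden index $J$, uniform on $[K]$. Coin $J$ shows $+1$ with probability $(1+\varepsilon)/2$, and the others are fair. Given $J$, all tosses are independent.

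**Lemma 2** (Guessing bound). *Let $K\ge2$, let $n\ge2K$ be an integer, and let $\varepsilon=\sqrt{K/(2n)}$. Any randomized procedure that makes at most $n$ adaptively chosen tosses and outputs $I\in[K]$ has $\mathbb P(I\ne J)\ge1/6$.*

*Proof of Lemma 2.* By conditioning on private randomness and adding ignored tosses, we may assume that the procedure is deterministic and makes exactly $n$ tosses. The sequence of outcomes $z\in\{-1,+1\}^n$ then determines the guess $I(z)$ and the coin $a_s(z)$ used in toss $s$, the latter through $z_1,\dots,z_{s-1}$ only.

The probability that $J=j$ and the outcomes are $z$ equals $\frac1{K2^n}\prod_{s:\,a_s(z)=j}(1+\varepsilon z_s)$. Hence $\mathbb E\big[4^{-\mathbf 1\{I=J\}}\big]$ is the arithmetic mean of the $K2^n$ numbers

$$w(j,z):=4^{-\mathbf 1\{I(z)=j\}}\prod_{s:\,a_s(z)=j}(1+\varepsilon z_s).$$

Exactly one coin is guessed, and each toss uses exactly one coin. So, whatever the procedure,

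$$\prod_{j=1}^Kw(j,z)=\frac14\prod_{s=1}^n(1+\varepsilon z_s).\tag{2}$$

Each $z_s$ is $+1$ for half of the sequences $z$, so the geometric mean of all the $w(j,z)$ is $4^{-1/K}(1-\varepsilon^2)^{n/(2K)}$. By AM–GM, and then Bernoulli's inequality with exponent $n/(2K)\ge1$,

$$\frac14+\frac34\,\mathbb P(I\ne J)=\mathbb E\big[4^{-\mathbf 1\{I=J\}}\big]\ge4^{-1/K}(1-\varepsilon^2)^{n/(2K)}\ge\frac12\Big(1-\frac{\varepsilon^2n}{2K}\Big)=\frac38.$$

Rearranging gives the claim. □

### 4.2 A LOWER BOUND ON MINIMAX REGRET

**Theorem 3** (Lower bound; Theorem 6 of RSW). *Let $T\ge K\ge2$ and $p_i=p\in(0,1]$ for all $i$. Define*

$$m^\star:=\Big(\frac1{2p}\sqrt{\frac KT}\Big)^{2/3},\qquad\widehat m:=\min\{K,\max\{1,\lfloor m^\star\rceil\}\},$$

*where $\lfloor\cdot\rceil$ denotes a nearest integer. There is a distribution over oblivious $\{0,1\}$-valued loss sequences under which every randomized algorithm has*

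$$\mathbb E[R_T]\ge\frac1{48}\Big(\sqrt{\frac{KT}{\widehat m}}+(\widehat m-1)pT\Big).$$

*Proof of Theorem 3.* Write $m:=\widehat m$ and $D:=\sqrt{KT/m}$, so that $mpT=\frac12(m/m^\star)^{3/2}D$. If $m<K$ then $m^\star\le m+\frac12\le\frac32m$. If $m>1$ then $m^\star\ge m-\frac12\ge\frac34m$. Consequently,

$$mpT\ge D/4\ \text{ if }m<K,\qquad\text{and}\qquad(m-1)pT\le D\ \text{ always.}\tag{3}$$

Take the coins of Lemma 2 with $n:=2mT$, so that $\varepsilon/2=D/(4T)$. Draw $J$ and toss every coin once for every round. Set $\ell_t(i)=0$ if coin $i$ shows $+1$ in round $t$, and $\ell_t(i)=1$ otherwise. Each loss the learner observes is thus a fresh toss. Let $N:=\sum_t|S_t|\in[T,KT]$ count these observations.

Fix $t$ and consider the following guessing procedure. Run the learner and output $I_t$, unless it asks for an $(n+1)$st observation, in which case stop and output $1$. This procedure errs only if $I_t\ne J$ or $N>n$. By Lemma 2,

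$$\mathbb P(I_t\ne J)+\mathbb P(N>n)\ge1/6.\tag{4}$$

Comparing the learner with expert $J$ gives

$$R_T\ge\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(J)\big)+p(N-T).$$

Given $J$, the losses of round $t$ are independent of $I_t$, so the $t$th summand has mean $\frac\varepsilon2\mathbb P(I_t\ne J)$. The last term is nonnegative. If $N>n$, then $m<K$ and that term is at least $mpT\ge D/4$ by (3). Therefore, by (4),

$$\mathbb E[R_T]\ge\frac D{4T}\sum_{t=1}^T\big(\mathbb P(I_t\ne J)+\mathbb P(N>n)\big)\ge\frac D{24}.$$

Since $D+(m-1)pT\le2D$ by (3), the theorem follows. □

The three cost regimes can be read off at once.

**Corollary 4** (Corollary 7 of RSW). *In the setting of Theorem 3,*

$$48\,\mathbb E[R_T]\ge\begin{cases}\sqrt{KT},&p\ge\frac12\sqrt{K/T},\\[2pt](Kp)^{1/3}T^{2/3},&\frac1{2K\sqrt T}\le p\le\frac12\sqrt{K/T},\\[2pt]\sqrt T+(K-1)pT,&p\le\frac1{2K\sqrt T}.\end{cases}$$

*Proof of Corollary 4.* The three cases are $m^\star\le1$, $1\le m^\star\le K$, and $m^\star\ge K$. In the first $\widehat m=1$, and in the last $\widehat m=K$. In the middle case $\widehat m\le\frac32m^\star\le2^{2/3}m^\star$, and $\sqrt{KT/m^\star}=(2Kp)^{1/3}T^{2/3}$. □

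### 4.3 HOW CLOSELY THE BOUNDS MATCH

In the setting of Theorem 3, let $V$ be the minimax expected regret, and put

$$F:=\min_{m\in[K]}\big\{\sqrt{KT/m}+(m-1)pT\big\}.$$

Since $r\le2K/m$, Theorems 1 and 3 give $F/48\le V\le2\sqrt{2\log K}\,F$.

RSW summarize their two theorems by a $\Theta$-expression, with $\log K$ under the square root in their abstract and without it in their introduction. For fixed $K$, both versions follow from the bounds above. Neither holds uniformly in $K$, because the logarithm belongs in a separate term.

**Proposition 5** (Exact order). *Let $G:=F+\sqrt{T\log K}$. Then $G/68\le V\le8G$.*

The proof, in Appendix A, combines Theorem 3 with known arguments, and we claim no novelty for this rate.

## 5 CONCLUSION

The minimax bounds for expert advice with costly observations follow from one exponential-weights calculation and one use of AM–GM. Identity (2) replaces the information-theoretic part of the usual lower bound. Taking $m=1$ and $N=T$ in the same argument gives the classical bandit lower bound $\sqrt{KT}/24$ for $T\ge K$.

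Like that of RSW, our lower bound concerns equal costs. It is natural to ask whether a weighted form of (2) gives sharp bounds for each individual cost vector.

## SUPPLEMENTARY MATERIAL

## A APPENDIX FOR SECTION 4.3

*Proof of Proposition 5.* **Upper bound.** We use one published result. For $k$ arms and oblivious losses in $[0,1]$, there is a bandit algorithm with expected regret at most $2\sqrt{2kT}$ [Audibert and Bubeck, 2010; for this constant, Bubeck and Cesa-Bianchi, 2012, Chapter 5].

Following the two-layer idea of Yun et al. [2018], split the experts into $m$ nonempty groups of size at most $\lceil K/m\rceil\le2K/m$. Run the bandit algorithm in each group on the losses $(\ell_t(i)+p_i)/2$, and observe all $m$ proposed experts in every round. On the original scale, each copy has expected regret at most $8\sqrt{KT/m}$ within its group.

Choose which proposal to follow by exponential weights. The proposals do not depend on these choices, so we may condition on them. The full-information case of (1), with $m$ experts and $r=1$, bounds the regret to the best copy by $2\sqrt{T\log m}$. Hence

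$$\mathbb E[R_T]\le8\sqrt{KT/m}+2\sqrt{T\log m}+(m-1)\bar pT.$$

Taking the $m$ that attains $F$ gives $V\le8G$.

**Lower bound.** We use a standard second-moment testing bound (see Baraud [2018] for general forms). Generate the losses as in Theorem 3, now with $\varepsilon^2=\log K/(2T)$, and fix the learner's randomness. Then $I_t$ is a function of the full table of tosses $z\in\{-1,+1\}^{T\times K}$. Let $\Lambda_j(z):=\prod_{s=1}^T(1+\varepsilon z_{s,j})$, and let $\operatorname{avg}$ denote the uniform average over $z$. By Cauchy–Schwarz,

$$\mathbb P(I_t=J)=\frac1K\operatorname{avg}\Lambda_{I_t}\le\frac1K\Big(\sum_j\operatorname{avg}\Lambda_j^2\Big)^{1/2}=\sqrt{\frac{(1+\varepsilon^2)^T}K}\le K^{-1/4}<\frac67.$$

Thus $V\ge\varepsilon T/14\ge\sqrt{T\log K}/20$. Theorem 3 gives $F\le48V$, so $G\le68V$. □

**Remark (The two $\Theta$-expressions).** For $p=1$ and $T=K^2$, the expression $\min_m\{\sqrt{(K/m)T\log K}+(m-1)pT\}$ equals $\sqrt{KT\log K}$, whereas $V\le16\sqrt{KT}$. For $p=1/(KT)$, we have $F\le\sqrt T+1$, whereas $V\ge\sqrt{T\log K}/20$. So neither expression is within a universal constant factor of $V$.

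## B A REMARK ON PROBLEM-DEPENDENT REGRET

For i.i.d. losses with gaps $\Delta_i$, Theorem 4 of RSW asserts that their algorithm `m-ELIM` satisfies

$$\mathbb E[R_T]\le C\,\frac{\log(KT)}m\sum_{i\ne i^\star}\frac1{\Delta_i}+(m-1)\bar pT+2$$

with a universal constant $C$. No algorithm has this guarantee.

To see this, take zero costs, $m=K$, and $T=K^2$. Give experts $3,\dots,K$ the constant loss $1$. Generate the losses of experts $1$ and $2$ from the two-coin case of Lemma 2 with $n=2T$, so that $\varepsilon=1/(\sqrt2K)$.

Any learner sees at most $n$ tosses, so $\mathbb P(I_t\ne J)\ge1/6$ in every round. Every gap is at least $\varepsilon/2$. For one of the two values of $J$, the expected regret is therefore at least $\varepsilon T/12=K/(12\sqrt2)$.

On both instances $\sum_{i\ne i^\star}1/\Delta_i\le2/\varepsilon+2K\le5K$, so the asserted bound is at most $15C\log K+2$. This is a contradiction for large $K$.
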